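\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=\textnormal{(\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}

\title{Exclusivity of Huber Losses with and without Skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do different Huber thresholds have different best equivariant estimators of location? For one observation, Halkiewicz proved that they do under a condition called strict skewness, and verified it for asymmetric Laplace noise. We find the exact condition: the symmetric trimmed means of the noise must be strictly monotone in the trimming proportion. We then show that with many observations no skewness is needed. For a positive continuous density with finite mean that vanishes at infinity, two distinct thresholds share an optimal estimator for infinitely many sample sizes only if the density is normal or proportional to $\exp\{-\alpha\cosh\lambda(z-\mu)\}$. In those two cases all thresholds always share one. Under a smoothness and tail condition that admits logistic, Student and normal mixture noise, every sufficiently large sample size separates all thresholds at once, unless the noise is normal. The same holds jointly for the level and threshold of the M-quantile loss, when levels are bounded away from $0$ and $1$.
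\end{abstract}

\section{Introduction}

A statistician who uses the Huber loss has to pick a threshold, and it is natural to ask whether the optimal estimator depends on that choice. With a single observation and symmetric noise it does not. With several observations the matter is less clear, because the likelihood of a sample from a symmetric law is usually asymmetric. This paper describes the noise laws for which the threshold matters, both for one observation and for many.

The question was posed by Halkiewicz \cite{Hal}, who calls two losses \emph{compatible} when they have a common optimal rule. His Theorem~3 shows that, for one observation, distinct Huber thresholds are incompatible if the noise is \emph{strictly skewed}. This is a sign condition along the implicitly defined curve of Huber locations. He verifies it for asymmetric Laplace noise and reports numerical evidence for skew-normal and Gumbel noise. He leaves two questions open: which noise laws separate the thresholds, and on which models the level and threshold of an M-quantile loss \cite{BC} are jointly determined by its optimal rule.

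Two other lines of work are relevant. The first orders the location functionals of a skewed law. It includes van Zwet's conditions for the mean--median--mode inequality \cite{vZ}, monotonicity of $L^p$ means \cite{Kov,KNPW}, and monotonicity of trimmed means \cite{Li}. A link between Huber's estimator and Winsorizing was already noted in \cite{Hub}; see \cite{Tag} for general properties of the Huber functional. The second line characterizes models by their optimal estimators. Closest to our large-sample results is the work of Rukhin \cite{Ruk74,Ruk78}. He describes the models with symmetric unimodal posteriors, in which one estimator serves \emph{all} even losses that increase with the error. Our two exceptional families are known from that setting; here they are forced by the agreement of just \emph{two} losses. Rigidity results for the median, also based on convolution equations, appear in \cite{LMP,BDLP}.

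The tools we borrow are Pitman's description of best equivariant estimators \cite{Pit,LC}, Laplace's method, the counting of sign changes as in \cite{vZ,Kov}, and the solution of convolution equations by residues \cite{Tit}. To our knowledge the following results are new:
\begin{itemize}
\item a necessary and sufficient condition for separation of the thresholds by one observation, requiring no density and no moments (Theorem~\ref{thm:one});
\item separation at every sample size when the score is strictly convex or concave, which settles the skew-normal and Gumbel cases (Theorem~\ref{thm:score}, Corollary~\ref{cor:ex});
\item the classification of the densities for which two thresholds remain compatible at arbitrarily large sample sizes (Theorem~\ref{thm:collapse});
\item simultaneous separation of all thresholds, and of M-quantile levels in a compact range, for every regular non-normal density and all large sample sizes (Theorem~\ref{thm:complete}).
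\end{itemize}

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:skew} treats skewed noise. Section~\ref{sec:structure} studies likelihoods of large samples, Section~\ref{sec:collapse} deduces the last two theorems, and Section~\ref{sec:disc} states what remains open.

\section{Equivariant rules and compatibility}
\label{sec:setup}

\paragraph{Notation.}
We observe $X_i=\theta+Z_i$, $i=1,\dots,n$, where the $Z_i$ are independent copies of $Z$. For $\kappa>0$ let $\psi_\kappa(u)=\max(-\kappa,\min(u,\kappa))$ and $\ell_\kappa(u)=\int_0^u\psi_\kappa$. For $\tau\in(0,1)$ let $\ell_{\tau,\kappa}(u)=2|\tau-\1\{u<0\}|\,\ell_\kappa(u)$, with derivative $\psi_{\tau,\kappa}$. The M-quantile loss is $L_{\tau,\kappa}(\theta,a)=\ell_{\tau,\kappa}(a-\theta)$, and the Huber loss is $L_\kappa=L_{1/2,\kappa}$. For $x\in\R^n$ and $t\in\R$, the sample $x+t$ has entries $x_i+t$. A rule $\delta$ is equivariant if $\delta(x+t)=\delta(x)+t$.

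\begin{definition}[Compatibility; complete invariant \cite{Hal}]
Let $\cO_n(L)$ be the set of equivariant rules of minimum risk for $L$, with almost surely equal rules identified. Two losses are \emph{compatible at size $n$} if their sets $\cO_n$ intersect. A parameter of a family of losses is a \emph{complete invariant at size $n$} if equal parameters give the same nonempty set $\cO_n$ and different parameters give disjoint sets.
\end{definition}

Positive scaling of $L$ does not change $\cO_n(L)$. Hence, whenever the threshold is a complete invariant, the rays $\{cL_\kappa:c>0\}$ form a realizable total exclusivity partition in the sense of \cite{Hal}.

\begin{assumption}[Positive density]
\label{ass:density}
$Z$ has a continuous, strictly positive density $p$ that tends to $0$ at $\pm\infty$, and $\E|Z|<\infty$.
\end{assumption}

Under this assumption put $V=-\log p+\text{const}$, with the constant chosen so that $V\ge1$. Then $V$ is continuous and \emph{coercive}, meaning that $V(z)\to\infty$ as $|z|\to\infty$. The \emph{likelihood} of $x\in\R^n$, written in the variable $u=-\theta$, is
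\[
\pi_x(u)=\exp\Bigl\{-\sum_{i=1}^nV(x_i+u)\Bigr\}.
\]

\begin{lemma}[Pitman rules]
\label{lem:pitman}
Under Assumption~\ref{ass:density}, the equation $\int\psi_{\tau,\kappa}(u-b)\pi_x(u)\,du=0$ has a unique root $b_{\tau,\kappa}(x)$. The root is continuous in $x$ and satisfies $b_{\tau,\kappa}(x+t)=b_{\tau,\kappa}(x)-t$. Moreover $\cO_n(L_{\tau,\kappa})=\{-b_{\tau,\kappa}\}$, and two such losses are compatible if and only if their roots agree at every $x$.
\end{lemma}

\begin{proof}
The integral is continuous and strictly decreasing in $b$ and takes both signs. Since $p$ is bounded and translation is continuous in $L^1$, the map $x\mapsto\pi_x$ is continuous into $L^1$. So the root is continuous. The translation rule follows from $\pi_{x+t}(u)=\pi_x(u+t)$.

The rule $X_1$ has finite risk. Conditionally on the differences $X_i-X_1=x_i-x_1$, an equivariant rule $\delta$ has risk $\int\ell_{\tau,\kappa}(\delta(x)+u)\pi_x(u)\,du/\int\pi_x$. This is minimized only at $\delta(x)=-b_{\tau,\kappa}(x)$. Finally, the sample has a positive density, so continuous rules that agree almost surely agree everywhere.
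\end{proof}

\paragraph{Balanced samples.}
Call $x$ \emph{balanced} for $(\tau,\kappa)$ if $b_{\tau,\kappa}(x)=0$. Every sample has the balanced translate $x+b_{\tau,\kappa}(x)$. Given $(\tau,\kappa)$ and $(\tau',\kappa')$ with $\kappa\le\kappa'$, put $\omega=(1-\tau)/\tau$, $\omega'=(1-\tau')/\tau'$, $\chi=\psi_{\kappa'}-\psi_\kappa$, and
\[
A^\pm(f)=\int_0^\infty\psi_\kappa(u)f(\pm u)\,du,\qquad
C^\pm(f)=\int_0^\infty\chi(u)f(\pm u)\,du .
\]
Suppose the two losses are compatible, and let $f$ be a positive multiple of the likelihood of a sample balanced for $(\tau,\kappa)$. The sample is then balanced for both losses, which gives
\begin{equation}
\label{eq:bal}
A^+(f)=\omega A^-(f),\qquad C^+(f)-\omega'C^-(f)=(\omega'/\omega-1)A^+(f).
\end{equation}
In particular, $\kappa=\kappa'$ forces $\tau=\tau'$. By linearity, \eqref{eq:bal} also holds for the difference $d$ of two such functions. Therefore
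\begin{equation}
\label{eq:diff}
A^+(d)=0\quad\Longrightarrow\quad A^-(d)=0\ \text{ and }\ C^+(d)=\omega'C^-(d).
\end{equation}

\section{Skewed noise and incompatible thresholds}
\label{sec:skew}

\subsection{One observation and the trimmed means}

Assumption~\ref{ass:density} is not used in this subsection. It is replaced by a weaker condition.

\begin{assumption}[No atoms or gaps]
\label{ass:F}
The distribution function $F$ of $Z$ is continuous, and the support of $Z$ is an unbounded interval.
\end{assumption}

Nothing is lost by excluding bounded supports, for which all large thresholds select the mean. For $n=1$ the equivariant rules are $x\mapsto x-b$. We compare them through $\E[\ell_\kappa(Z-b)-\ell_\kappa(Z)]$, which is always finite and differs from the risk by a constant if $\E|Z|<\infty$. This convex function of $b$ has derivative $-g(b,\kappa)$, where
\[
g(b,\kappa)=\E\psi_\kappa(Z-b)=\int_{b-\kappa}^{b+\kappa}\bigl(\tfrac12-F(t)\bigr)\,dt .
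\]
The function $g$ is $C^1$, is nonincreasing in $b$, and takes both signs. Since the median is unique, any root satisfies $F(b-\kappa)<\frac12<F(b+\kappa)$, and so $\partial_bg<0$ there. Thus there is a unique root $b_\kappa$, and the implicit function theorem gives, as in \cite{Hal},
\begin{equation}
\label{eq:deriv}
b_\kappa'=\frac{N(b_\kappa,\kappa)}{P(|Z-b_\kappa|\le\kappa)},\qquad
N(b,\kappa)=1-F(b+\kappa)-F(b-\kappa).
\end{equation}
Strict skewness is the condition that $N(b_\kappa,\kappa)$ never vanishes.

Let $Q=F^{-1}$. For $s\in(0,1)$ write the central interval of probability $s$ as
\[
\bigl[Q(\tfrac{1-s}2),Q(\tfrac{1+s}2)\bigr]=[m(s)-r(s),\,m(s)+r(s)],
\]
and let $T(s)=s^{-1}\int_0^sm$ be the mean of $Z$ on this interval. This is the symmetric trimmed mean, and $T'=(m-T)/s$. By Assumption~\ref{ass:F}, $r$ is an increasing homeomorphism from $(0,1)$ onto $(0,\infty)$.

\begin{theorem}[The noise laws that separate thresholds]
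\label{thm:one}
Under Assumption~\ref{ass:F},
\begin{equation}
\label{eq:sign}
\sign b'_{r(s)}=\sign\bigl(m(s)-T(s)\bigr)=\sign T'(s),\qquad 0<s<1.
\end{equation}
Moreover:
\begin{enumerate}
\item the threshold is a complete invariant at size $1$ if and only if $T$ is strictly monotone;
\item $Z$ is strictly skewed if and only if $m(s)\ne T(s)$ for all $s$;
\item if $\E|Z|<\infty$, there is an increasing homeomorphism $k:(0,1)\to(0,\infty)$ with $b_{k(s)}=T(s)$ for all $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $s$ and write $\kappa=r(s)$, $m=m(s)$, $T=T(s)$. The two tails outside $[m-\kappa,m+\kappa]$ have equal mass. Hence $N(m,\kappa)=0$, and their contributions to $g$ cancel:
\begin{equation}
\label{eq:core}
g(m,\kappa)=\E\bigl[(Z-m)\1\{|Z-m|\le\kappa\}\bigr]=s(T-m).
\end{equation}
It follows that $\sign(m-b_\kappa)=\sign(m-T)$. The points $m\pm\kappa$ are interior to the support, so $\sign N(b,\kappa)=\sign(m-b)$ for every $b$. Taking $b=b_\kappa$ and using \eqref{eq:deriv} proves \eqref{eq:sign}, and (ii) follows because $r$ is onto.

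The threshold is a complete invariant exactly when the continuous map $\kappa\mapsto b_\kappa$ is injective, that is, strictly monotone. A $C^1$ function is strictly monotone exactly when its derivative does not take both signs and vanishes on no interval. By \eqref{eq:sign}, this property holds for $b$ if and only if it holds for $T$. This proves (i).

For (iii) let $B(s)=b_{r(s)}$. By \eqref{eq:core}, $B=T$ on the set $\{m=T\}$. Both functions tend to the median as $s\to0$, since $b_\kappa$ is within $\kappa$ of it. Both tend to the mean as $s\to1$, since $g(b,\kappa)\to\E Z-b$ as $\kappa\to\infty$. On each component $J$ of the open set $\{m\neq T\}$ they are therefore strictly monotone, with the same limits at the endpoints. So $(B|_J)^{-1}\circ T$ is an increasing bijection of $J$. Together with the identity on $\{m=T\}$, these maps form an increasing bijection $\beta$ of $(0,1)$, and $k=r\circ\beta$ has the required properties.
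\end{proof}

\paragraph{Interpretation.}
The criterion involves only the quantile function, so the Huber equation need not be solved. Part (iii) describes the compatibility classes even when the criterion fails: the Huber locations run through the trimmed means in the same order and with the same repetitions.

Strict monotonicity of $m$ is enough for (ii). This covers every law in Assumption~\ref{ass:F} with a strictly convex quantile function, such as the exponential and Pareto laws. It covers the lognormal laws, for which $m(s)$ is a multiple of $\cosh\bigl(\sigma\Phi^{-1}(\frac{1+s}2)\bigr)$. It also recovers \cite[Proposition~1]{Hal}. Indeed, an asymmetric Laplace law with left and right rates $\lambda_->\lambda_+$ has $1/Q'(t)=\min\{\lambda_-t,\lambda_+(1-t)\}$. Thus $Q'(1-t)>Q'(t)$ for $t<\frac12$, and $m'>0$.

\paragraph{Strict skewness is not necessary.}
Take $T(s)=\varepsilon(s^2-\frac14)^3$, let $m=(sT)'$, and define $Q(\frac{1+s}2)=\operatorname{artanh}s+m(s)$ for $|s|<1$. For small $\varepsilon>0$ this is the quantile function of a law with finite mean and a smooth positive density. As $m$ is even, its trimmed mean is $T$, which is strictly increasing on $(0,1)$ with $T'(\frac12)=0$. The law separates all thresholds without being strictly skewed.

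\subsection{Convex or concave scores and arbitrary sample sizes}

\begin{theorem}[Separation at every sample]
\label{thm:score}
Let Assumption~\ref{ass:density} hold, and let $V$ be $C^1$ with $V'$ strictly concave or strictly convex. Then, for every $n\ge1$ and $x\in\R^n$, the law with density proportional to $\pi_x$ is strictly skewed. Consequently the optimal estimate $-b_{1/2,\kappa}(x)$ is strictly monotone in $\kappa$, and the threshold is a complete invariant at every size.
\end{theorem}

\begin{proof}
By reflection we may take $V'$ strictly concave. Then $W=-\log\pi_x$ also has a strictly concave derivative. Fix $s$, and let $m,r,T$ refer to the normalized law $\pi_x$. Put $H(u)=W(m+u)-W(m-u)$. Its derivative $W'(m+u)+W'(m-u)$ is even and strictly concave, hence strictly decreasing for $u>0$. So $H$ is strictly concave on $[0,\infty)$, with $H(0)=0$.

The tails beyond $m\pm r$ have equal mass, so $H$ has a zero in $(r,\infty)$. Therefore $H>0$ on $(0,r]$, and
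\[
\int_0^ru\,\bigl[\pi_x(m+u)-\pi_x(m-u)\bigr]\,du<0 .
\]
By \eqref{eq:core}, $T<m$. Theorem~\ref{thm:one} and Lemma~\ref{lem:pitman} give the conclusions.
\end{proof}

\begin{corollary}[Gumbel and skew-normal noise]
\label{cor:ex}
The Gumbel law and every skew-normal law with nonzero shape are strictly skewed. For these laws the threshold is a complete invariant at every size.
\end{corollary}

\begin{proof}
For the Gumbel law, $V'(z)=1-e^{-z}$. For the skew-normal density $2\phi(z)\Phi(\lambda z)$, we have $V'(z)=z-\lambda M(-\lambda z)$, where $M=\phi/(1-\Phi)$. Sampford \cite{Sam} proved that $M''>0$ on $\R$.
\end{proof}

\section{Structure of large-sample likelihoods}
\label{sec:structure}

For a compactly supported probability measure $\nu$ and $a\ge0$, put
\[
W_\nu(u)=\int V(z+u)\,\nu(dz),\qquad I_\pm(\nu,a)=\min_{u\ge a}W_\nu(\pm u).
\]
If $\nu$ is the empirical measure of $x\in\R^n$, then $\pi_x=e^{-nW_\nu}$. We call $\nu$ \emph{centred} if $0$ is the only global minimizer of $W_\nu$. By Lemma~\ref{lem:pitman}, compatibility constrains every sample, however improbable, so we are free to choose $\nu$.

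\subsection{Exponential estimates}

Samples of sizes $n_j\to\infty$ \emph{approach} $\nu$ if their entries lie in one compact set and their empirical measures converge weakly to $\nu$. We write their likelihoods as $\pi_j=e^{-n_jW_j}$. Then $W_j\to W_\nu$ locally uniformly, and the same holds for three derivatives if $V$ is $C^3$.

The \emph{standard sample} of size $n$ for $\nu$ has entries $n\int_{(i-1)/n}^{i/n}Q_\nu$, where $Q_\nu$ is the quantile function of $\nu$. Among measures on a fixed interval of length $D$, this sample depends continuously on $\nu$. Its empirical measure is within Wasserstein distance $D/n$ of $\nu$.

A \emph{ramp with foot} $a\ge0$ is a function $\varphi(u)=\min\{(u-a)_+,c\}/\min\{c,1\}$ on $[0,\infty)$, where $c>0$. Whatever the value of $c$,
\begin{equation}
\label{eq:ramp}
\min\{(u-a)_+,1\}\le\varphi(u)\le1+u .
\end{equation}
On $[0,\infty)$, $\psi_\kappa$ is $\min\{\kappa,1\}$ times a ramp with foot $0$. For $\kappa<\kappa'$, $\chi$ is $\min\{\kappa'-\kappa,1\}$ times a ramp with foot $\kappa$.

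\begin{lemma}[Laplace estimates]
\label{lem:laplace}
Let Assumption~\ref{ass:density} hold, and consider samples approaching a centred $\nu$.
\begin{enumerate}
\item For every nonempty closed set $K$, $\ \limsup n_j^{-1}\log\int_K(1+|u|)\pi_j(u)\,du\le-\min_KW_\nu$.
\item For ramps $\varphi_j$ with feet $a_j\to a<\infty$, $\ n_j^{-1}\log\int_0^\infty\varphi_j(u)\pi_j(\pm u)\,du\to-I_\pm(\nu,a)$.
\item If the $\tau_j$ stay in a compact subset of $(0,1)$ and the $\kappa_j>0$ are arbitrary, the translates balanced for $(\tau_j,\kappa_j)$ also approach $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The $W_j$ are coercive uniformly in $j$, so $\min_KW_j\to\min_KW_\nu$. By Jensen's inequality, $e^{-W_j}$ is at most an average of translates of $e^{-V}$ by bounded amounts. Hence $\int(1+|u|)e^{-W_j}$ is bounded. On $K$ we have $\pi_j\le e^{-(n_j-1)\min_KW_j}e^{-W_j}$, which proves (i).

(ii) The upper bound follows from (i) and \eqref{eq:ramp}. For the lower bound, restrict the integral to a short compact interval in $(a,\infty)$ on which $W_\nu(\pm u)$ is close to $I_\pm(\nu,a)$. There $\varphi_j$ is eventually bounded away from $0$, by \eqref{eq:ramp}.

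(iii) Let $U_j$ have density proportional to $\pi_j$. By (ii) with $a=0$ and $c=1$, $\int\pi_j\ge e^{-n_j(W_\nu(0)+o(1))}$. Since $\nu$ is centred, (i) then gives $\E|U_j|\to0$. Fix $b>0$. Using $\psi_\kappa(u)\le(2u/b)\psi_\kappa(b/2)$ for $u\ge b/2$, we get
\[
\E\psi_{\tau_j,\kappa_j}(U_j-b)\le2\psi_{\kappa_j}(b/2)\Bigl[\frac2b\,\E|U_j|-(1-\tau_j)P(U_j\le b/2)\Bigr],
\]
which is negative for large $j$. So the roots are eventually below $b$, and likewise above $-b$. The balancing translations therefore tend to $0$.
\end{proof}

\subsection{Perturbing a centred measure}

In this subsection $V\ge1$ is any coercive $C^2$ function. Let $\cN$ be the set of finitely supported centred probability measures with $W_\nu''(0)>0$. For a finite set $S\subset\R$, let $E_S$ be the affine space of signed measures $\nu$ on $S$ with total mass $1$ and $\int V'd\nu=0$. Call $S$ \emph{admissible} for $\nu_0\in\cN$ if it contains the support of $\nu_0$ and $V'$ takes both signs on $S$.

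For admissible $S$ we use two facts from linear algebra. If $\int f\,d\nu$ is constant on $E_S$, then $f$ is a linear combination of $1$ and $V'$ on $S$. If the constant is zero, then $f$ is a multiple of $V'$ on $S$.

\begin{lemma}[Open sets of centred measures]
\label{lem:open}
The set $\cN$ is nonempty. For $\nu_0\in\cN$ and $\kappa>0$ there is a compact set $K$ with the following property. For each admissible $S$, every neighbourhood of $\nu_0$ in $E_S$ contains an open ball $B\subseteq\cN$ of $E_S$ such that, for $\nu\in B$, the minimizers of $W_\nu$ on $[\kappa,\infty)$ and on $(-\infty,-\kappa]$ lie in $K$.
\end{lemma}

\begin{proof}
Let $z_1\le z_2$ be the smallest and largest global minimizers of $V$. The measure $\nu_*=\frac12(\delta_{z_1}+\delta_{z_2})$ is centred. The derivative $V'$ vanishes at $z_2$ and is positive at some point to its right. The mean value theorem, applied between that point and the last preceding zero, gives a point with $V'>0$ and $V''>0$. In the same way there is a point with $V'<0$ and $V''>0$. Some probability measure $\eta$ on these two points has $W_\eta'(0)=0$ and $W_\eta''(0)>0$. Thus $0$ minimizes $W_\eta$ on some neighbourhood. Outside it, $W_{\nu_*}-W_{\nu_*}(0)$ is bounded away from $0$ and $W_\eta\ge0$. Hence $(1-t)\nu_*+t\eta\in\cN$ for small $t>0$.

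Now let $\nu\in E_S$ be nonnegative and close to $\nu_0$. Then $\nu\ge\nu_0/2$, so $W_\nu\ge W_{\nu_0}/2$. Also $W_\nu\le W_{\nu_0}+1$ at $0$ and at $\pm\kappa$. These bounds confine the global minimizers, and those on the two half-lines, to a compact interval $K$ that does not depend on $S$. On $K$ the function $W_\nu$ is $C^2$-close to $W_{\nu_0}$, and $W_\nu'(0)=0$. Hence $\nu\in\cN$.

Finally, since $V'$ takes both signs on $S$, the space $E_S$ contains a measure with all weights positive. Mixing it with $\nu_0$ gives such measures arbitrarily near $\nu_0$. A small ball around one of them serves as $B$.
\end{proof}

\subsection{An averaging equation and its coercive solutions}

The next lemma is classical \cite[Chapter~XI]{Tit}. We include its short proof.

\begin{lemma}[Exponential solutions]
\label{lem:exp}
Let $u_-<u_+$, $c\ne0$ and $h(\lambda)=\int_{u_-}^{u_+}e^{\lambda u}du$. Suppose that $f$ is continuous, that $f(z)=O(e^{R|z|})$ for some $R\ge0$, and that
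\[
\int_{u_-}^{u_+}f(z+u)\,du=cf(z)\qquad(z\in\R).
\]
Then $f$ is a finite sum of terms $P_\lambda(z)e^{\lambda z}$. Here $\lambda$ is a complex zero of $h-c$ with $|\operatorname{Re}\lambda|\le R$, and $P_\lambda$ is a polynomial of degree less than the multiplicity of $\lambda$.
\end{lemma}

\begin{proof}
The equation makes $f$ smooth. Write it as $\mathcal Pf=0$, where $\mathcal Pf=cf-\int_{u_-}^{u_+}f(\cdot+u)\,du$. Use a smooth cutoff to write $f=f_++f_-$, with $f_+$ vanishing far to the left and $f_-$ far to the right. Then $w=\mathcal Pf_+=-\mathcal Pf_-$ is smooth and compactly supported. With $\hat f(\lambda)=\int e^{-\lambda z}f(z)\,dz$, we have $(c-h)\hat f_\pm=\pm\hat w$ for $\pm\operatorname{Re}\lambda>R$.

In each vertical strip, $h\to0$ and $\hat w$ decays rapidly as $|\operatorname{Im}\lambda|\to\infty$. In particular $c-h$ has finitely many zeros there. Choose $R'>R$ so that no zero has $R<|\operatorname{Re}\lambda|\le R'$. Invert the two transforms on the lines $\operatorname{Re}\lambda=\pm R'$ and add. This shows that $f(z)$ is the sum of the residues of $e^{\lambda z}\hat w(\lambda)/(c-h(\lambda))$ between the lines.
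\end{proof}

Call $V$ \emph{exceptional} if, up to an additive constant, it equals $\alpha(z-\mu)^2$ or $\alpha\cosh\lambda(z-\mu)$ with $\alpha,\lambda>0$ and $\mu\in\R$.

\begin{proposition}[Rigidity at one distance]
\label{prop:rigid}
Let $V\ge1$ be continuous and coercive, and fix $\kappa>0$. If $I_+(\nu,\kappa)=I_-(\nu,\kappa)$ for every centred $\nu$, then $V$ is exceptional. When $V$ is $C^2$, equality for $\nu\in\cN$ suffices.
\end{proposition}

\begin{proof}
In Steps 1--3 we take $V$ to be $C^2$.

\emph{Step 1: a functional equation.} Fix $\nu_0\in\cN$, an admissible $S$, and $K,B$ as in Lemma~\ref{lem:open}. On $B$, the common value $I(\nu)$ of $I_\pm(\nu,\kappa)$ is a minimum of affine functions. It is therefore concave, and differentiable at some $\nu\in B$. Let $u_+\ge\kappa$ and $u_-\le-\kappa$ minimize $W_\nu$ on the two half-lines. The affine functions $\eta\mapsto W_\eta(u_\pm)$ majorize $I$ and touch it at $\nu$, so they coincide on $E_S$. Hence, for some $c$ and all $z\in S$,
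\begin{equation}
\label{eq:fe}
V(z+u_+)-V(z+u_-)=cV'(z).
\end{equation}
Consider the pairs $(u_+,u_-)\in K^2$ with $\pm u_\pm\ge\kappa$ for which the left side is a multiple of $V'$ on $S$. They form a nonempty compact set, which shrinks as $S$ grows. So one pair works for all $S$. The constant $c$ is determined by any one point with $V'\ne0$, and thus \eqref{eq:fe} holds on $\R$.

\emph{Step 2: growth.} Integrating \eqref{eq:fe} gives $\int_{u_-}^{u_+}V(z+u)\,du=cV(z)+d$ for some $d$, and coercivity forces $c>0$. Since $V\ge1$,
\[
\int_{z-\kappa}^{z+\kappa}V\le(c+|d|)V(z).
\]
Let $v_k$ be the integral of $V$ over $[k\kappa/2,(k+1)\kappa/2]$. Integrating the inequality over that interval yields $(\kappa/2)v_{k\pm1}\le(c+|d|)v_k$. So $v_k$ grows at most exponentially in $|k|$. By the integrated equation the same is true of $V$, and by \eqref{eq:fe} of $V'$. Lemma~\ref{lem:exp} now applies to $V'$. Thus $V$ is an exponential polynomial, and every exponent of $V'$ is a zero of $h-c$.

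\emph{Step 3: the exponents.} Let $a$ be the largest real part of an exponent of $V$, and let $k$ be the largest polynomial degree attached to an exponent with that real part. As $z\to+\infty$,
\[
z^{-k}e^{-az}V(z)=t(z)+o(1),
\]
where $t$ is a nonzero real trigonometric polynomial. Since $V>0$ and $t$ is almost periodic, $t\ge0$, and so its constant term is positive. Thus the term $z^ke^{az}$ occurs in $V$. Coercivity requires $a>0$, or else $a=0$ and $k\ge1$. In both cases $a$ is an exponent of $V'$, so $h(a)=c$. Likewise the smallest real part $a'$ satisfies $a'\le0$ and is an exponent of $V'$, with $h(a')=c$.

On the real line $h''>0$, so $h\le c$ on $[a',a]$. A nonreal exponent $\lambda$ would give $c=|h(\lambda)|<h(\operatorname{Re}\lambda)\le c$, which is impossible. Also $h-c$ has at most two real zeros, counted with multiplicity. Hence either $a'=a=0$ and $V$ is quadratic, or $a'<a$ and $V'(z)=\beta e^{az}-\beta'e^{a'z}$ with $\beta,\beta'\ne0$.

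In the second case coercivity gives $\beta,\beta'>0$, so $V$ is strictly convex. Then the minimizers in Step 1 are $u_\pm=\pm\kappa$ for every $S$, and we may repeat the argument with this pair. Now $h$ is even, so $a'=-a$ and $V$ is exceptional.

\emph{Step 4: continuous $V$.} Let $\rho$ be a smooth compactly supported probability density, and put $V_\rho(z)=\int V(z+y)\rho(y)\,dy$. The function $W_\nu$ formed from $V_\rho$ equals the function $W_{\nu*\rho}$ formed from $V$. So $V_\rho$ inherits the hypothesis and is exceptional. In particular $V_\rho'''=c_\rho V_\rho'$ with $c_\rho\ge0$.

Let $\rho$ shrink to a point mass at $0$. Pairing with a test function that $V'$ does not annihilate shows that $c_\rho$ converges to some $c_0\ge0$. Hence $V'''=c_0V'$ in the sense of distributions. The coercive solutions of this equation are exceptional.
\end{proof}

\section{Collapse and exclusivity in large samples}
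\label{sec:collapse}

\subsection{The two families that collapse}

\begin{theorem}[Two thresholds force total collapse]
\label{thm:collapse}
Under Assumption~\ref{ass:density}, the following are equivalent:
\begin{enumerate}
\item some two Huber losses with distinct thresholds are compatible at infinitely many sizes;
\item all Huber losses are compatible at every size;
\item $p$ is normal, or $p(z)\propto\exp\{-\alpha\cosh\lambda(z-\mu)\}$ with $\alpha,\lambda>0$.
\end{enumerate}
For any other $p$ and any compact $K\subset(0,\infty)$, the threshold is a complete invariant on $\{L_\kappa:\kappa\in K\}$ at all sufficiently large sizes.
\end{theorem}

\begin{proof}
Condition (iii) says that $V$ is exceptional. A sum of translates of such a $V$ has the same form, so each $\pi_x$ is symmetric about some point. That point is $b_{1/2,\kappa}(x)$ for every $\kappa$. Thus (iii) implies (ii), which implies (i).

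For the remaining assertions, suppose that thresholds $\kappa_j<\kappa_j'$ are compatible at sizes $n_j\to\infty$, with $\kappa_j\to\kappa\in(0,\infty)$. It suffices to show that $V$ is exceptional. Let $\nu$ be centred. By Lemma~\ref{lem:laplace}(iii), the balanced translates of its standard samples approach $\nu$. Since $\omega=\omega'=1$, \eqref{eq:bal} gives $C^+(\pi_j)=C^-(\pi_j)$. By Lemma~\ref{lem:laplace}(ii), $I_+(\nu,\kappa)=I_-(\nu,\kappa)$, and Proposition~\ref{prop:rigid} applies.
\end{proof}

\subsection{All thresholds, together with the asymmetry level}

To separate all thresholds at one sample size, we must also handle thresholds that tend to $0$ or $\infty$ at arbitrary rates. This is the purpose of the next assumption.

\begin{assumption}[Smoothness and tails]
\label{ass:tails}
$V$ is $C^3$, $V'(z)\neq0$ for large $|z|$, and $V''(z)/V'(z)\to0$ as $|z|\to\infty$.
\end{assumption}

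Assumptions~\ref{ass:density} and~\ref{ass:tails} hold for the logistic and hyperbolic secant laws, for Student laws with more than one degree of freedom, and for finite normal mixtures.

\begin{theorem}[Level and threshold form a complete invariant]
\label{thm:complete}
Let Assumptions~\ref{ass:density} and~\ref{ass:tails} hold, and fix $\varepsilon\in(0,\frac12]$. The pair $(\tau,\kappa)$ is a complete invariant on
\[
\{L_{\tau,\kappa}:\ \varepsilon\le\tau\le1-\varepsilon,\ 0<\kappa<\infty\}
\]
at all sufficiently large sizes if and only if $Z$ is not normal. In particular, for non-normal $Z$ there is an $n_0$ such that no two distinct Huber thresholds are compatible at any size $n\ge n_0$.
\end{theorem}

\begin{proof}
Normal noise collapses the Huber family by Theorem~\ref{thm:collapse}. Let $Z$ be non-normal, and suppose the conclusion fails. Then there are distinct pairs $(\tau_j,\kappa_j)$ and $(\tau_j',\kappa_j')$ that are compatible at sizes $n_j\to\infty$. By \eqref{eq:bal} their thresholds differ. We may assume that $\kappa_j<\kappa_j'$ and that $\kappa_j\to\kappa\in[0,\infty]$. Below, $A^\pm$, $C^\pm$, $\chi$ and balance refer to the $j$th pairs. The numbers $\omega_j,\omega_j'$ are bounded away from $0$ and $\infty$.

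\emph{Step 1: consequences of the tail condition.} By coercivity, $V'(u)$ has the sign of $u$ for large $|u|$. Since $(\log|V'|)'\to0$,
\begin{equation}
\label{eq:tail}
V(u+z)-V(u)=V'(u)\,(z+o(1))\qquad(|u|\to\infty),
\end{equation}
uniformly for bounded $z$. For the same reason, $V'$ and $V''$ are $O(e^{R|z|})$ for every $R>0$. This excludes the hyperbolic cosine, so $V$ is not exceptional.

The functions $1,z,V,V'$ are linearly independent, and so are $1,V',V'',V'''$. Indeed, differentiating a nontrivial relation in either list shows that $V''$ solves a nontrivial homogeneous linear equation of order at most two with real constant coefficients. By the growth bound, $V''$ is then affine or a sinusoid. Coercivity leaves only a quadratic $V$, which is excluded.

\emph{Step 2: the case $0<\kappa<\infty$.} Abbreviate $I_\pm(\nu)=I_\pm(\nu,\kappa)$. Let $\nu\in\cN$ satisfy $I_+(\nu)\ne I_-(\nu)$. Apply \eqref{eq:bal} and Lemma~\ref{lem:laplace}(ii) to balanced samples approaching $\nu$. This gives
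\[
\frac1{n_j}\log\frac{|\omega_j'/\omega_j-1|}{\min\{\kappa_j'-\kappa_j,1\}}
\longrightarrow W_\nu(0)-\min\{I_+(\nu),I_-(\nu)\}.
\]
The left side does not involve $\nu$, so the limit is the same for all such $\nu$.

By Proposition~\ref{prop:rigid} one such measure $\nu_0$ exists. Reflecting if necessary, let $I_+(\nu_0)<I_-(\nu_0)$. For admissible $S$, this inequality persists on a ball $B$ from Lemma~\ref{lem:open} chosen close enough to $\nu_0$. So $I_+(\nu)-W_\nu(0)$ is constant on $B$. Pick $\nu\in B$, and let $u\ge\kappa$ attain $I_+(\nu)$. The affine function $\eta\mapsto W_\eta(u)-W_\eta(0)$ has a local minimum at $\nu$, so it is constant on $E_S$. Hence $V(\cdot+u)-V$ is a linear combination of $V'$ and $1$ on $S$. The compactness argument used for \eqref{eq:fe} gives $u\ge\kappa$ and constants $c,d$ with
\[
V(z+u)-V(z)=cV'(z)+d\qquad(z\in\R).
\]
By \eqref{eq:tail}, $V'(z)(u-c+o(1))=d$ as $|z|\to\infty$. Since $V'$ has opposite signs in the two tails, $c=u$. Differentiating gives
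\[
\int_0^uV''(z+y)\,dy=uV''(z).
\]
Lemma~\ref{lem:exp} applies with $h(\lambda)=\int_0^ue^{\lambda y}dy$ and every $R>0$, so the exponents of $V''$ lie on the imaginary axis. On that axis $h(\lambda)=u$ only at $\lambda=0$, and this zero is simple because $h'(0)=u^2/2$. Thus $V''$ is constant, a contradiction.

\emph{Step 3: comparison samples.} Suppose that $1,V',f_1,f_2$ are linearly independent. They remain independent on some admissible $S$, and then $\nu\mapsto(\int f_1d\nu,\int f_2d\nu)$ maps $E_S$ onto $\R^2$. By Lemma~\ref{lem:open} there are $\gamma>0$, a measure $\tilde\nu\in\cN$, and a line segment $(\nu^t)_{|t|\le1}$ in $\cN\cap E_S$ such that
\begin{equation}
\label{eq:family}
\int f_1\,d(\nu^t-\tilde\nu)=\gamma t,\qquad\int f_2\,d(\nu^t-\tilde\nu)=\gamma .
\end{equation}
Take the standard samples of size $n_j$ for $\nu^t$ and $\tilde\nu$, and let $\pi_j^t$ and $\tilde\pi_j$ be the likelihoods of their balanced translates. By Lemma~\ref{lem:pitman}, $t\mapsto\pi_j^t$ is continuous, both pointwise and in $L^1$. By Lemma~\ref{lem:laplace}(iii), if $t_j\to t$ along a subsequence, the corresponding samples approach $\nu^t$. In each remaining case we choose $t_j$ so that \eqref{eq:diff} applies.

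\emph{Step 4: the case $\kappa=\infty$.} Take $f_1=-V$ and $f_2(z)=z$. By Lemma~\ref{lem:laplace}(ii),
\[
n_j^{-1}\log\bigl(A^+(\pi_j^t)/A^+(\tilde\pi_j)\bigr)\to\gamma t .
\]
So for large $j$ the intermediate value theorem gives $t_j$ such that $d_j=\pi_j^{t_j}-\tilde\pi_j$ has $A^+(d_j)=0$. Pass to a subsequence along which $t_j$ converges. By \eqref{eq:family}, the difference $\gamma_j$ of the two sample means tends to $\gamma$. By \eqref{eq:tail},
\[
n_j^{-1}\log\bigl(\pi_j^{t_j}(u)/\tilde\pi_j(u)\bigr)=-V'(u)(\gamma_j+o(1))\qquad(|u|\to\infty),
\]
uniformly in $j$. Hence, for large $j$, $d_j<0$ on $[\kappa_j,\infty)$ and $d_j>0$ on $(-\infty,-\kappa_j]$. Then $C^+(d_j)<0<C^-(d_j)$, contrary to \eqref{eq:diff}.

\emph{Step 5: the case $\kappa=0$, choice of samples.} Take $f_1=-V''$ and $f_2=-V'''$. For a sequence $t_j\to t$ put
\[
q_j=\frac{\pi_j^{t_j}}{\pi_j^{t_j}(0)},\qquad
\tilde q_j=\frac{\tilde\pi_j}{\tilde\pi_j(0)},\qquad
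d_j=q_j-\tilde q_j,\qquad
G_j=\frac1{n_j}\log\frac{q_j}{\tilde q_j}.
\]
Then $G_j(0)=0$, and $d_j$ has the sign of $G_j$. The functions $G_j$ converge locally in $C^3$ to a function $G$ with
\[
G(0)=G'(0)=0,\qquad G''(0)=\gamma t,\qquad G'''(0)=\gamma .
\]
The following observation lets us disregard the tails.

\begin{quote}
(D) Suppose that $G>0$ on $(0,\delta]$, that the $\varphi_j$ are ramps with feet $a_j\to0$, and that $d_j\ge0$ on $[a_j,\delta]$. Then $\int_0^\infty\varphi_jd_j>0$ for large $j$.
\end{quote}

To prove (D), choose $\sigma>0$ smaller than $I_+(\nu,\delta)-W_\nu(0)$ for both $\nu=\nu^t$ and $\nu=\tilde\nu$. By Lemma~\ref{lem:laplace}(i) and \eqref{eq:ramp}, the integral over $[\delta,\infty)$ is $o(e^{-n_j\sigma})$. Choose a nondegenerate compact interval $J\subset(0,\delta)$ on which $W_{\nu^t}-W_{\nu^t}(0)<\sigma$. On $J$ we eventually have $d_j\ge q_j/2\ge e^{-n_j\sigma}/2$, and $\varphi_j$ is bounded away from $0$. The rest of $[0,\delta]$ contributes a nonnegative amount, which proves (D). The same argument works along subsequences, with $u$ replaced by $-u$, and with $q_j$ and $\tilde q_j$ exchanged.

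Suppose $t>0$. Then $G$ and, for large $j$, $G_j$ are strictly convex on a fixed interval $[-\delta,\delta]$, on which $G>0$ except at $0$. As $G_j(0)=0$, we have $G_j\ge0$ on $[0,\delta]$ or on $[-\delta,0]$. Apply (D) on that side and use $A^+(d_j)=\omega_jA^-(d_j)$. This gives $A^+(d_j)>0$ for large $j$. In the same way, $t<0$ gives $A^+(d_j)<0$ for large $j$.

Taking $t=\pm1$ and using the intermediate value theorem, we can therefore choose $t_j$ so that $A^+(d_j)=A^-(d_j)=0$. By the preceding paragraph, these $t_j$ have no nonzero limit point. Hence $t_j\to0$.

\emph{Step 6: the case $\kappa=0$, sign changes.} With this choice, $G''(0)=0$. Fix $\delta>0$ such that $G'''>0$ on $[-\delta,\delta]$. There $G(u)$ has the sign of $u$. For large $j$ also $G_j'''>0$ there, so $G_j$ has at most three zeros in $[-\delta,\delta]$.

Since $A^+(d_j)=0$, (D) shows that for large $j$ the function $G_j$ is negative somewhere in $(0,\delta)$. As $G_j(\delta)>0$, it has a zero $u_j\in(0,\delta)$. Symmetrically, it is positive somewhere in $(-\delta,0)$ and has a zero in that interval. Together with $0$, these are all its zeros in $[-\delta,\delta]$. Thus $d_j<0$ on $(0,u_j)$ and $d_j>0$ on $(u_j,\delta]$. Moreover $u_j\to0$, because $G_j\to G$ uniformly.

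For $u\ge0$ put
\[
k_j(u)=\frac{\psi_{\kappa_j}(u)}{\kappa_j}\bigl(\chi(u)-\chi(u_j)\bigr)
=\chi(u)-\frac{\chi(u_j)}{\kappa_j}\,\psi_{\kappa_j}(u).
\]
Since $A^+(d_j)=0$, we have $C^+(d_j)=\int_0^\infty k_jd_j$. Since $\chi$ is nondecreasing, $k_jd_j\ge0$ on $(0,u_j)$. There are two possibilities.
\begin{itemize}
\item If $u_j\ge\kappa_j'$, then $k_j$ vanishes on $[\kappa_j',\infty)$ and $k_jd_j>0$ on $(0,\kappa_j')$.
\item If $u_j<\kappa_j'$, then $k_j\1_{[u_j,\infty)}$ is a positive multiple of a ramp with foot $\max\{u_j,\kappa_j\}\to0$, and (D) applies to it.
\end{itemize}
In both cases $C^+(d_j)>0$ for large $j$. The same argument applied to $-d_j(-u)$ gives $C^-(d_j)<0$. This contradicts \eqref{eq:diff} and completes the proof.
\end{proof}

\paragraph{Scope and sharpness.}
Some lower bound on the sample size is needed. If $p$ is symmetric and $n\le2$, every $\pi_x$ is symmetric, and all Huber thresholds are compatible.

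The tail condition cannot simply be deleted from Theorem~\ref{thm:complete}, as the hyperbolic cosine family shows. Gumbel noise gives a second kind of failure when $\varepsilon<\frac12$. Its likelihood is proportional to $\exp\{-nu-e^{-u}\sum_ie^{-x_i}\}$, so all likelihoods of a given size agree up to translation and a constant factor. Two losses are then compatible as soon as one sample is balanced for both. For a fixed sample and each $\kappa$, the equation $A^+=\omega A^-$ determines exactly one balancing level $\tau$, continuously in $\kappa$. The compatibility classes in the $(\tau,\kappa)$ plane are therefore curves at every size, although Corollary~\ref{cor:ex} separates the thresholds at $\tau=\frac12$.

\section{Discussion}
\label{sec:disc}

For one observation, the trimmed means of the noise decide whether the Huber threshold is a complete invariant. This answers the first question of \cite{Hal}, on a wider class of laws than was considered there. For many observations, asymmetry of the noise is no longer the issue, since the sample can supply it. Under Assumption~\ref{ass:density}, only the normal and hyperbolic cosine families keep two thresholds compatible indefinitely. For the second question of \cite{Hal}, on M-quantiles, both answers occur. In large samples the answer is positive on compact ranges of levels for all non-normal laws satisfying Assumptions~\ref{ass:density} and~\ref{ass:tails}. For normal and Gumbel noise it is negative at every size.

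The large-sample results have limitations. Their proofs use compactness and give no value for $n_0$. They concern exact optimality and give no useful lower bound on the risk lost by using the wrong threshold. Theorem~\ref{thm:complete} does not cover levels that tend to $0$ or $1$ with the sample size.

Two problems remain. One is whether Assumption~\ref{ass:density} alone yields a sample size that separates all Huber thresholds for each non-exceptional density. The other is whether three observations always suffice, which by the symmetric case would be the least possible number.

\end{document}
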